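\documentclass[aps,pre,onecolumn,notitlepage]{revtex4-2}
\usepackage{amsmath,amssymb}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}

\begin{document}

\title{A short proof of the spectral scaling laws for pulse-coupled neurons}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The linear stability of the splay state in an infinite network of identical
pulse-coupled neurons is described by a sequence of eigenvalues $\lambda_n$.
Olmi, Politi and Torcini found, to first order in the coupling, that
$\re\lambda_n$ scales as an even power of $1/n$, set by the smoothness of the
pulses and of the velocity field. We prove this law without expanding in the
coupling and without computing Fourier coefficients. An integration by parts
turns the eigenvalue equation into the ratio of two boundary terms, and the law
follows on taking the logarithm. The proof holds at any coupling for which the
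splay state exists, for positive velocity fields that are sufficiently
differentiable between reset and threshold. It gives the prefactor for a
discontinuity of any order, correcting two earlier expressions, one of them
conjectural. For pulses of finite width, and positive velocities at reset and
threshold, the Floquet multipliers that govern the break-up of the synchronized
state are obtained in a few lines as well.
\end{abstract}

\maketitle

\section{Introduction}

Globally coupled integrate-and-fire neurons are among the few spiking networks
whose collective states can be studied analytically. Two such states are singled
out by symmetry. In the synchronized state all neurons fire together, while in
the splay state they fire in turn and the total activity is uniform in time.

For an infinite population, the splay state is a stationary solution of a
continuity equation \cite{kura,treves}. Abbott and van Vreeswijk \cite{avv}
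derived its eigenvalue equation for pulses made of two exponentials and solved it
at weak coupling, where the jump of the velocity field between reset and
threshold already appears in the stability criterion. Finite networks were later
studied for leaky integrate-and-fire (LIF) neurons \cite{zillmer,calamai} and for
general discontinuous fields \cite{opt12}. A closed first-order spectrum for LIF
neurons can be found in \cite{pr}. The nonlinear continuity equation with
$\delta$-pulses is analysed in \cite{mauroy,carrillo}.

The general picture is due to Olmi, Politi and Torcini \cite{opt}. Let the pulses
be generated by a linear differential equation of order $L$. Their main result is
that, at weak coupling, the real part of the $n$th eigenvalue generically scales
as $n^{-q}$. For a discontinuous velocity field $q$ is the even one of the
numbers $L$, $L+1$. For a continuous field with a corner it is the even one of
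$L+1$, $L+2$. Their derivation has three stages: (i) the eigenvalues are expanded
in the coupling; (ii) the real part is expressed through the sine and cosine
coefficients of the phase response curve (PRC), separately for even and odd $L$;
(iii) each coefficient is estimated by cutting the period into $n$ pieces,
expanding the PRC on every piece and resumming. For a corner and even $L$ the
last stage is not completed, and the resulting formula is offered as a
conjecture.

Stage (iii) can be shortened by the textbook estimate of Fourier coefficients.
This leaves the other two stages in place, together with an error of second order
in the coupling that has not been compared with $n^{-q}$. Here we integrate by
parts in the exact eigenvalue equation instead, and all three stages disappear.
The eigenvalues satisfy
$T\lambda_n\simeq 2\pi i n+\Phi(\lambda_n)$, where $T$ is the period and $\Phi$
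is a power series in $1/\lambda$ with real coefficients. Odd powers have no real
part on the imaginary axis, and this is the scaling law. The device is classical
in the study of boundary value problems and of the zeros of exponential integrals
\cite{birkhoff,langer}. Our contribution is to observe that it settles all the
cases of \cite{opt} at once and at finite coupling.

The synchronized state was first analysed for $\delta$-pulses \cite{ms,goel}. For
$\alpha$-pulses and a general field, its Floquet spectrum is obtained in
\cite{opt} by multiplying one Jacobian matrix per neuron. We follow the gap
between two consecutive neurons instead. The calculation is the one known for a
probe neuron (see \cite{vv} and Appendix B of \cite{opt}), and the separation of
collective and transverse perturbations is also standard \cite{yoshioka}. We only
point out that it applies directly to each gap of a finite network.

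The model is defined in Sec.~\ref{sec:model}. The scaling law is proved in
Sec.~\ref{sec:inf}, and the synchronized state is treated in Sec.~\ref{sec:fin}.
Sec.~\ref{sec:sum} lists what remains open. The two appendices, which are not
needed for these proofs, deal with analytic velocity fields and compare our
prefactors with those of \cite{opt}.

\section{The model}
\label{sec:model}

The membrane potentials of the $N$ neurons obey
\begin{equation}
\dot X^j=F(X^j)+gE(t),\qquad j=1,\dots,N,
\end{equation}
with $F>0$ on $[0,1]$. A neuron that reaches $X=1$ emits a spike and restarts
from $X=0$. The spike times $t_l$ drive the field through
\begin{equation}
P\Big(\frac{d}{dt}\Big)E=\frac KN\sum_l\delta(t-t_l),\qquad
P(\lambda)=\prod_{k=1}^L(\lambda+\alpha_k),
\end{equation}
where $P$ has real coefficients, $\re\alpha_k>0$ and $K=P(0)$. We put
$S=\sum_k\alpha_k$. The choice $L=0$ ($P=K=1$) gives $\delta$-pulses, $L=1$
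($K=S=\alpha$) gives exponential pulses, and $L=2$ with $\alpha_1=\alpha_2$ gives
$\alpha$-pulses.

For a function $f$ on $[0,1]$ we write
\[
[f]=f(1)-f(0),\qquad \langle f\rangle=\tfrac12\big(f(0)+f(1)\big).
\]
The smoothness of $F$ across the reset is measured by an integer $r\ge0$ such
that
\begin{equation}
[F^{(k)}]=0\qquad\text{for }0\le k<r .
\label{eq:r}
\end{equation}
Thus one takes $r=0$ for a discontinuous field and $r=1$ for a field with a
corner. Finally, we set
\begin{equation}
p=L+r,\qquad q=2\Big\lfloor\frac{p+1}{2}\Big\rfloor,\qquad m=q-L ,
\label{eq:pqm}
\end{equation}
so that $q$ is the even one of $p$, $p+1$, and $m$ is $r$ or $r+1$ accordingly.
In Sec.~\ref{sec:inf} we assume that $F$ is of class $C^{m+1}$ on the closed
interval $[0,1]$.

\section{Theory ($N=\infty$)}
\label{sec:inf}

\subsection{The eigenvalue equation}

For completeness we first derive the equation of \cite{avv,opt}. In a splay state
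of period $T$ the field is $E=1/T$, and the state exists when
\begin{equation}
G(X)\equiv g+TF(X)>0\ \text{ on }[0,1],\qquad \int_0^1\frac{dX}{G(X)}=1 .
\label{eq:splay}
\end{equation}
We use as a phase the unperturbed time since the last reset,
$s=T\int_0^X dx/G(x)\in[0,T]$. With $\varepsilon=TE-1$ and the PRC
$Z(s)=1/G(X(s))$, each neuron obeys $\dot s=1+gZ(s)\varepsilon$.

Let $(1+\rho)/T$ be the density of the phases and $(1+j)/T$ their flux. Then
$\partial_t\rho=-\partial_s j$ and, to linear order, $j=\rho+gZ\varepsilon$. The
flux leaving at $s=T$ re-enters at $s=0$ and feeds the field. Hence
\[
\partial_tj+\partial_sj=gZ\dot\varepsilon,\qquad
Kj(0,t)=Kj(T,t)=P\Big(\frac d{dt}\Big)\varepsilon .
\]
For a mode proportional to $e^{\lambda t}$, $\varepsilon=0$ forces $j=0$, so we
may give $\varepsilon$ the amplitude $K$. Then
$(e^{\lambda s}j)'=gK\lambda Ze^{\lambda s}$ and $j(0)=j(T)=P(\lambda)$. The
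nonzero eigenvalues are therefore the nonzero roots of the entire function
\begin{equation}
\Delta(\lambda)=(e^{\lambda T}-1)P(\lambda)
-gK\lambda\int_0^TZ(s)e^{\lambda s}\,ds .
\label{eq:Delta}
\end{equation}

\subsection{The scaling law}

Integrating by parts $m+1$ times in Eq.~(\ref{eq:Delta}) gives the identity on
which everything rests,
\begin{equation}
\Delta(\lambda)=e^{\lambda T}D_T(\lambda)-D_0(\lambda)
+\frac{gK}{(-\lambda)^m}\int_0^TZ^{(m+1)}(s)e^{\lambda s}\,ds,
\qquad
D_s(\lambda)=P(\lambda)-gK\sum_{k=0}^m\frac{Z^{(k)}(s)}{(-\lambda)^k}.
\label{eq:key}
\end{equation}
As $|\lambda|\to\infty$ the integral is $o(1+|e^{\lambda T}|)$. This is the
Riemann--Lebesgue lemma: for a $C^1$ function in place of $Z^{(m+1)}$ one
integrates by parts once more, and a continuous function is a uniform limit of
$C^1$ functions. Moreover $D_s(\lambda)/\lambda^L\to d_s>0$, where $d_s=1$ for
$L\ge1$ and $d_s=1-gZ(s)=TF/G$ for $L=0$. Consequently, for large $|\lambda|$,
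\begin{equation}
\Phi(\lambda)\equiv\ln\frac{D_0(\lambda)}{D_T(\lambda)}
=c_0+\frac{c_1}{\lambda}+\frac{c_2}{\lambda^2}+\cdots,
\qquad c_0=\ln\frac{d_0}{d_T},
\end{equation}
is a convergent series with \emph{real} coefficients.

\emph{Location of the roots.} Dividing Eq.~(\ref{eq:key}) by $\lambda^L$ shows
that $e^{\lambda T}$ stays bounded on the large roots of $\Delta$. At such roots
the same equation then gives $e^{\lambda T}D_T/D_0=1+o(|\lambda|^{-q})$, because
$L+m=q$. Taking the logarithm,
\begin{equation}
T\lambda=2\pi i n+\Phi(\lambda)+o(|\lambda|^{-q})
\label{eq:log}
\end{equation}
for some integer $n$. In particular every large root lies in one of the disjoint
discs $|T\lambda-2\pi in-c_0|<1$. Put $\gamma_n=2\pi n/T$. By Eq.~(\ref{eq:key}),
$\Delta(i\gamma_n+z)/(i\gamma_n)^L\to d_Te^{zT}-d_0$ as $|n|\to\infty$, locally
uniformly in $z$. The limit has a simple zero at $z=c_0/T$. By Rouch\'e's
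theorem, each disc with large $|n|$ contains exactly one root, which we call
$\lambda_n$. If $p=0$, Eq.~(\ref{eq:log}) gives $T\re\lambda_n\to c_0$ and we are
done.

\emph{Order of $\Phi$.} Since $d/ds=(G/T)\,d/dX$, we have
\begin{equation}
D_0-D_T=gK\sum_{k=0}^m\frac{J_k}{\lambda^k},\qquad
J_k=[w_k],\qquad w_k=\Big(-\frac GT\frac{d}{dX}\Big)^k\frac1G .
\label{eq:diff}
\end{equation}
The first three jumps are
\begin{equation}
J_0=-\frac{T\,[F]}{G(0)G(1)},\qquad
J_1=\Big[\frac{F'}{G}\Big],\qquad
J_2=\Big[\frac{F'^2}{G}-\frac{F''}{T}\Big].
\label{eq:J}
\end{equation}
By induction, for $k\ge1$, $w_k$ is $(-G/T)^{k-1}F^{(k)}/G$ plus a function of
$F,\dots,F^{(k-1)}$. Condition (\ref{eq:r}) thus implies that $J_k=0$ for $k<r$,
and that $J_r\neq0$ exactly when $[F^{(r)}]\ne0$. Hence
$\Phi=O(|\lambda|^{-p})$.

\emph{Parity.} Let $p\ge1$. Then Eq.~(\ref{eq:log}) gives
$\lambda_n=i\gamma_n+O(1/|n|)=i\gamma_n(1+O(n^{-2}))$, so that
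\[
\Phi(\lambda_n)=\frac{c_p}{(i\gamma_n)^p}+\frac{c_{p+1}}{(i\gamma_n)^{p+1}}
+O(|n|^{-p-2}).
\]
The term with the odd exponent is imaginary, and the other exponent is $q$. The
real part of Eq.~(\ref{eq:log}) is therefore the scaling law,
\begin{equation}
T\re\lambda_n=(-1)^{q/2}\,c_q\,\gamma_n^{-q}+o(n^{-q}).
\end{equation}

\emph{Prefactor.} Still for $p\ge1$, write
$M\equiv(D_0+D_T)/2=d\,\lambda^L(1+\sigma/\lambda+\cdots)$. From the definition
of $D_s$ one reads off
\begin{equation}
(d,\sigma)=
\begin{cases}
\big(1,\ S\big), & L\ge2,\\
\big(1,\ \alpha\langle TF/G\rangle\big), & L=1,\\
\big(TF(0)/G(0),\ -g\langle F'\rangle/(TF(0))\big), & L=0 .
\end{cases}
\label{eq:dsigma}
\end{equation}
With $u=(D_0-D_T)/M$ we have $\Phi=\ln\frac{1+u/2}{1-u/2}=u+O(|u|^3)$. As
$3p\ge p+2$, Eq.~(\ref{eq:diff}) yields
\begin{equation}
\Phi=\frac{gK}{d}\Big(\frac{J_r}{\lambda^p}
+\frac{J_{r+1}-\sigma J_r}{\lambda^{p+1}}\Big)+O(|\lambda|^{-p-2}).
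\label{eq:Phi}
\end{equation}
For even $p$ the jump $J_{r+1}$ is absent, but only the first term is then
needed. We have proved the following.

\medskip\noindent\textbf{Theorem 1.} \emph{Let $F>0$ satisfy (\ref{eq:r}) and be
of class $C^{m+1}$ on $[0,1]$, with $p,q,m$ as in (\ref{eq:pqm}). Let $g$ and $T$
satisfy (\ref{eq:splay}). Apart from finitely many, the eigenvalues of the splay
state form a sequence $\lambda_n$, one for each large $|n|$, with
$\im\lambda_n-\gamma_n\to0$. If $p=0$, then}
\begin{equation}
\re\lambda_n\to\frac1T\ln\frac{F(0)G(1)}{F(1)G(0)} .
\label{eq:delta}
\end{equation}
\emph{If $p\ge1$, then, with $J_k$, $d$ and $\sigma$ given by (\ref{eq:diff}) and
(\ref{eq:dsigma}),}
\begin{equation}
\re\lambda_n=(-1)^{q/2}\frac{gK}{Td}\,\frac{C}{\gamma_n^{\,q}}+o(n^{-q}),
\qquad
C=\begin{cases}J_r,& p\text{ even},\\ J_{r+1}-\sigma J_r,& p\text{ odd}.\end{cases}
\label{eq:main}
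\end{equation}

The decay is exactly of order $n^{-q}$ when $gC\ne0$. Suppose that
$[F^{(r)}]\ne0$. Then $C\neq0$ for even $p$. For odd $p$ and $L\ge1$, $C$
vanishes for at most one value of $S$, since $T$ and $G$ do not depend on the
pulse shape.

\subsection{Special cases and weak coupling}

The cases considered in \cite{opt} follow by inserting Eq.~(\ref{eq:J}) into
Eq.~(\ref{eq:main}). Up to $o(n^{-q})$,
\begin{align}
\re\lambda_n&\simeq(-1)^{L/2}\,\frac{gK}{\gamma_n^{L}}\,
\frac{F(0)-F(1)}{G(0)G(1)}
&& (L\ge2\text{ even}),\label{eq:even}\\
\re\lambda_n&\simeq(-1)^{(L+1)/2}\frac{gK}{T\gamma_n^{L+1}}
\Big(\Big[\frac{F'}{G}\Big]+\frac{\sigma T\,[F]}{G(0)G(1)}\Big)
&& (L\text{ odd}),\label{eq:odd}\\
\re\lambda_n&\simeq(-1)^{L/2}\frac{gK}{Td\,\gamma_n^{L+2}}
\Big(\frac{\sigma[F']-[F'^2]}{G(0)}+\frac{[F'']}{T}\Big)
&& (L\text{ even},\ [F]=0).\label{eq:corner}
\end{align}
A corner with odd $L$ is covered by Eq.~(\ref{eq:odd}) with $[F]=0$. For even $L$
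and $g[F]\ne0$, Eqs.~(\ref{eq:delta}) and (\ref{eq:even}) show that the high
modes are damped if and only if $(-1)^{L/2}g[F]>0$. Their real parts stay away
from zero only for $\delta$-pulses.

The quantity actually estimated in \cite{opt} is the first-order shift of the
uncoupled eigenvalue $i\gamma_n$ (Eq.~(21) there). In our notation it is
\begin{equation}
\delta_n=-\frac{\Delta(i\gamma_n)}{TP(i\gamma_n)}
=\frac{D_0-D_T}{TP}\bigg|_{\lambda=i\gamma_n}+o(n^{-q}),
\label{eq:weak}
\end{equation}
where the second equality is Eq.~(\ref{eq:key}) with $e^{\lambda T}=1$. The ratio
$(D_0-D_T)/P$ is $u$ with $P$ in place of $M$, so it has the expansion
(\ref{eq:Phi}) with $d=1$ and $\sigma=S$. Hence \emph{$\re\delta_n$ obeys
Eq.~(\ref{eq:main}) with $d=1$ and $\sigma=S$, for all $L$ and $r$, including
$p=0$.} This is the weak-coupling law of \cite{opt}, with the corrections
explained in Appendix~\ref{app:comp}. Comparison with Eq.~(\ref{eq:dsigma}) shows
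that for $L\ge2$ the first-order prefactor, evaluated with the true $T$ and $G$,
is exact at every coupling.

\section{Theory (finite $N$): the synchronized state}
\label{sec:fin}

Let $L\ge1$ and consider a synchronized solution $X(t)$ of period $T_s$, which
starts from $0$ at $t=0$ and first reaches $1$ at $t=T_s$. We take $F$ to be
$C^1$ on an open interval containing the orbit, extending it if necessary. Let
$E_0$ be the field just before the common spike and $E_k$ its value once $k$
neurons have fired. Thus $E_k=E_0$ for $L\ge2$, and $E_k=E_0+k\alpha/N$ for
$L=1$. We assume
\begin{equation}
F(0)+gE_k>0,\qquad F(1)+gE_k>0\qquad(0\le k\le N),
\label{eq:trans}
\end{equation}
so that the threshold is crossed transversally and the firing order is preserved.

A nearby solution is observed just after its last neuron has been reset, when
$X^1\ge\dots\ge X^N=0$. Its coordinates are the gaps $x_k=X^k-X^{k+1}$,
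$1\le k<N$, and the $L$ field variables $E,\dots,E^{(L-1)}$. The return map is
composed of $N$ transversal crossings and resets. By the implicit function
theorem, it is the restriction of a $C^1$ map to the region $x_k\ge0$.

We follow one gap over a period, writing $o(1)$ for terms that vanish with the
whole perturbation, field included. Until neuron $k$ fires, the field cancels
from the difference of the two equations of motion,
\begin{equation}
\dot x_k=F(X^k)-F(X^{k+1})=\big(F'(X(t))+o(1)\big)x_k ,
\label{eq:gap}
\end{equation}
where $X(t)$ is continued slightly beyond $T_s$ without reset. The gap is thus
multiplied by $A+o(1)$, with $A=\exp\int_0^{T_s}F'(X(t))\,dt$. Next, neuron $k+1$
covers this distance at speed $F(1)+gE_k+o(1)$, while neuron $k$ moves away from
$0$ at speed $F(0)+gE_k+o(1)$. The gap is multiplied by the ratio of these
speeds. The remaining spikes take a time $o(1)$, during which again
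$\dot x_k=O(x_k)$. Over the whole period,
\begin{equation}
x_k\mapsto\big(\Lambda_k+o(1)\big)x_k,\qquad
\Lambda_k=\frac{F(0)+gE_k}{F(1)+gE_k}\,\exp\int_0^{T_s}F'(X(t))\,dt .
\label{eq:Lambda}
\end{equation}
The row of the Jacobian that belongs to $x_k$ therefore has $\Lambda_k$ on the
diagonal and zeros elsewhere. The Jacobian is block triangular. Its remaining
block describes the field when all gaps vanish, that is, the model with $N=1$.
This proves the second result.

\medskip\noindent\textbf{Theorem 2.} \emph{Let $L\ge1$ and $F\in C^1$. For a
synchronized solution satisfying (\ref{eq:trans}), and any fixed firing order,
the multipliers of the return map are $\Lambda_1,\dots,\Lambda_{N-1}$ together
with the $L$ multipliers of a single self-coupled neuron. For $L\ge2$ the
$\Lambda_k$ are all equal and independent of $N$.}
\medskip

For $\alpha$-pulses this is Eq.~(52) of \cite{opt}. The remark made there that
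the conclusion extends to exponential pulses needs a qualification. If $L=1$ and
$g[F]\ne0$, then $\Lambda_k$ is strictly monotone in $k$, so the degeneracy is
lifted. The multipliers lie between the values taken by Eq.~(\ref{eq:Lambda}) at
$k=0$ and $k=N$. For LIF neurons, the logarithms of these two values are the
right and left evaporation exponents of \cite{opt}.

\section{Summary and open problems}
\label{sec:sum}

Both analytic results of \cite{opt} come down to comparing a quantity at reset
with the same quantity at threshold. For the splay state it is the boundary term
$D_s(\lambda)$. The order $L$ of the pulse and the order $r$ of the discontinuity
add up to the order at which $D_0/D_T$ departs from $1$, and the reality of the
coefficients rounds $L+r$ up to an even number. For the synchronized state it is
the velocity of the neuron.

Theorem 1 concerns the high modes of the infinite network. It does not decide the
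sign of the finitely many remaining eigenvalues, nor does it address nonlinear
stability. The short-wavelength spectrum of a finite splay state is a separate
problem, treated in \cite{opt12} for $L=2$, $r=0$ and explored numerically in
\cite{opt}, as are periodically forced networks. We have proved nothing about
either. It would be useful to know whether a summation by parts gives the scaling
$N^{-q}$ that those simulations suggest for pulses of fixed width.

\appendix

\section{Analytic velocity fields}

If $F$ extends to a $C^\infty$ function of period $1$, Theorem 1 applies with
every $r$, and $\re\lambda_n$ decays faster than any power. If the extension is
real analytic, the decay is at least exponential, in agreement with the
simulations of \cite{opt}.

Indeed, the solution of $dX/ds=G(X)/T$ is then analytic and satisfies
$X(s+T)=X(s)+1$. So $Z$ is $T$-periodic and holomorphic near a strip
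$0\le\im s\le b$, for some $b>0$. Moving the path in Eq.~(\ref{eq:Delta}) to the
other three sides of the rectangle with vertices $0$, $ib$, $T+ib$, $T$ gives
\[
\Delta(\lambda)=(e^{\lambda T}-1)
\Big(P(\lambda)+gK\lambda\int_0^{ib}Ze^{\lambda s}ds\Big)
-gK\lambda\int_{ib}^{T+ib}Ze^{\lambda s}ds .
\]
Let $\lambda=\lambda_n=i\gamma_n+o(1)$ with $n\to+\infty$. The last integral is
$O(e^{-b\gamma_n})$. One integration by parts shows that the large parenthesis
equals $P(\lambda_n)-gKZ(0)+o(1)$, which is bounded away from zero (for $L=0$
because $d_0>0$). Hence $e^{\lambda_nT}-1$, and with it $\re\lambda_n$, is
$O(ne^{-b\gamma_n})$. Negative $n$ follow by complex conjugation.

\section{Comparison of the prefactors and the LIF model}
\label{app:comp}

Equation numbers from \cite{opt} refer to its arXiv version. Our
Eq.~(\ref{eq:even}) is its Eq.~(28), and our exponents are those of its Eqs.~(30)
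and (31). With $d=1$ and $\sigma=S$, Eqs.~(\ref{eq:odd}) and (\ref{eq:corner})
correspond to its Eqs.~(29) and (A10), from which they differ in three respects.

(i) The ratio $F'/G^2$ appears there in place of $F'/G$. The two agree if the
prime in \cite{opt} is read as a derivative with respect to the phase $s/T$.

(ii) The conjectured Eq.~(A10) lacks the contribution of $J_2$. This vanishes
when $F(1-X)=F(X)$, a symmetry shared by the fields on which the conjecture was
tested.

(iii) The terms proportional to $S$ have the opposite sign.

The sign can be checked on the LIF model, $F=a-X$, for which $Z(s)=Z(0)e^s$ and
$J_1=-J_0$. For $L=1$ the integral that defines $\delta_n$ is elementary:
\[
\delta_n=\frac{g\alpha J_0}{T}\,
\frac{i\gamma_n}{(1+i\gamma_n)(\alpha+i\gamma_n)},\qquad
\re\delta_n=\frac{g\alpha J_0}{T}\,
\frac{(1+\alpha)\gamma_n^2}{(1+\gamma_n^2)(\alpha^2+\gamma_n^2)} .
\]
The factor $1+\alpha$ agrees with Eq.~(\ref{eq:odd}) for $\sigma=S=\alpha$,
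whereas the opposite sign would give $1-\alpha$. As a check at finite coupling,
$G(1)/G(0)=e^{-T}$ turns the limit (\ref{eq:delta}) into
$-1+T^{-1}\ln\big(a/(a-1)\big)$. This is the value reported in \cite{zillmer,opt}
for the $\delta$-pulse limit.

\begin{thebibliography}{99}
\bibitem{kura} Y. Kuramoto, Physica D \textbf{50}, 15 (1991).
\bibitem{treves} A. Treves, Network \textbf{4}, 259 (1993).
\bibitem{avv} L. F. Abbott and C. van Vreeswijk, Phys. Rev. E \textbf{48}, 1483
(1993).
\bibitem{zillmer} R. Zillmer, R. Livi, A. Politi, and A. Torcini, Phys. Rev. E
\textbf{76}, 046102 (2007); arXiv:0705.2811.
\bibitem{calamai} M. Calamai, A. Politi, and A. Torcini, Phys. Rev. E
\textbf{80}, 036209 (2009); arXiv:0903.1867.
\bibitem{opt12} S. Olmi, A. Politi, and A. Torcini, J. Math. Neurosci.
\textbf{2}, 12 (2012); arXiv:1201.6594.
\bibitem{pr} A. Politi and M. Rosenblum, Phys. Rev. E \textbf{91}, 042916 (2015);
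arXiv:1504.06126.
\bibitem{mauroy} A. Mauroy and R. Sepulchre, \emph{Global analysis of a continuum
model for monotone pulse-coupled oscillators}, arXiv:1102.4511.
\bibitem{carrillo} J. A. Carrillo, X. Dou, P. Roux, and Z. Zhou, \emph{Classical
solutions of a mean field system for pulse-coupled oscillators: long time
asymptotics versus blowup}, arXiv:2404.13703.
\bibitem{opt} S. Olmi, A. Politi, and A. Torcini, \emph{Linear stability in
networks of pulse-coupled neurons}, arXiv:1311.2731; Front. Comput. Neurosci.
\textbf{8}, 8 (2014).
\bibitem{birkhoff} G. D. Birkhoff, Trans. Amer. Math. Soc. \textbf{9}, 373
(1908).
\bibitem{langer} R. E. Langer, Bull. Amer. Math. Soc. \textbf{37}, 213 (1931).
\bibitem{ms} R. E. Mirollo and S. H. Strogatz, SIAM J. Appl. Math. \textbf{50},
1645 (1990).
\bibitem{goel} P. Goel and B. Ermentrout, Physica D \textbf{163}, 191 (2002).
\bibitem{vv} C. van Vreeswijk, Phys. Rev. E \textbf{54}, 5522 (1996).
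\bibitem{yoshioka} M. Yoshioka, \emph{Cluster synchronization in an ensemble of
neurons interacting through chemical synapses}, arXiv:nlin/0504057.
\end{thebibliography}

\end{document}
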